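\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\pst}{\preceq_{\mathrm{st}}}
\newcommand{\EDF}{\mathrm{EDF}}
\newcommand{\LDF}{\mathrm{LDF}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\title{Convex comparison of service disciplines in real time networks, and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare non-preemptive, non-idling disciplines in stable in-tree networks of multi-server queues with soft deadlines. The input is stationary and ergodic. Service times are i.i.d.\ at each station, independent of the input, and log-concave at the multi-server stations other than the root. A discipline that always selects an earlier deadline than another has a smaller stationary residual patience in the convex order, provided that a rule based on deadline ranks lies between the two, or that both are priority lists. Without such a proviso the comparison fails even for one server. We also show that log-concavity is the exact condition on the service law of a multi-server station for Earliest Deadline First to be convex-optimal in all in-trees whose other service times are constant.
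\end{abstract}
\emph{keywords}: Soft deadlines; Earliest Deadline First; In-tree networks; Convex order; Bruhat order; Log-concavity.

\section{Introduction}
In a queue with soft deadlines every customer is eventually served, and a service discipline is judged by the margin that it leaves. This margin is the \emph{residual patience} $R$, the deadline minus the time at which service begins. Its negative part is the \emph{lateness}. One expects $R$ to become less variable as the server pays more attention to urgent customers.

The two extreme disciplines have long been understood. For waiting times they are FIFO and LIFO (Kingman \cite{Kin}, Vasicek \cite{Vas}). With deadlines they are Earliest Deadline First (EDF) and Latest Deadline First (LDF). This was shown by Towsley and Baccelli \cite{TB} for single-server queues in tandem, and by Liu and Towsley \cite{LTa} for the G/GI/$s$ queue. The most general result of this kind that we know of is also due to Liu and Towsley \cite{LTb}. It covers in-forest networks in which the multi-server stations have service times that are increasing in likelihood ratio, that is, log-concave.

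Moyal \cite{Moy} went on to compare disciplines that need not be extreme. Write $\Phi\ll\Psi$ if, faced with the same waiting customers, $\Phi$ never selects a later deadline than $\Psi$. Theorem 1 of \cite{Moy} asserts that $\Phi\ll\Psi$ implies $\E^0[g(R^\Phi)]\le\E^0[g(R^\Psi)]$ for all convex $g$, in the stationary G/GI/1 queue. This statement needs an additional hypothesis, as a counterexample in Section \ref{sec:converse} shows.

Our main result (Theorem \ref{thm:main}) supplies such a hypothesis and carries the comparison from one server to in-trees of multi-server stations, under log-concavity at the multi-server stations other than the root. It is enough that $\Phi\ll\Theta\ll\Psi$ for some $\Theta$ that sees deadlines only through their ranks, or that $\Phi$ and $\Psi$ are both priority lists. The conclusion is also stronger: the whole vector of residual patiences of the customers present is stochastically ordered. The network need never empty, and the mean delay may be infinite.

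We then prove two converses. For \emph{every} service law of finite mean that is not log-concave, and every $s\ge2$, there is an in-tree with one $s$-server station having this law, and constant service times elsewhere, in which EDF is not convex-optimal (Theorem \ref{thm:lc}). The sufficient condition of \cite{LTb} is therefore also necessary. Next, among deterministic rules based on the residual patiences in the buffer, and leaving ties aside, only the rank rules can play the part of $\Theta$ in all networks (Theorem \ref{thm:rank}).

Section \ref{sec:order} presents the ordering of words used in the proofs, and Section \ref{sec:model} describes the network. The comparison is proved in Section \ref{sec:result} and the converses in Section \ref{sec:converse}. Section \ref{sec:comments} contains further comments on earlier work.

\section{The Bruhat ordering on $\R^n$}
\label{sec:order}
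We view $x\in\R^n$ as a word whose letters are deadlines, and put $N_x(m,d)=\#\{i\le m:x_i\le d\}$. We write $x\preceq y$ if
\[
N_x(m,d)\ge N_y(m,d)\qquad\text{for all }m\le n,\ d\in\R .
\]
On permutations this is the Bruhat order, and Lemma \ref{lem:moves} is a form of the classical criterion for it \cite[Chapter 2]{BjBr}. The order is preserved by taking prefixes, and by inserting the same letters at the same places in both words. For random words taking finitely many values, $x\pst y$ means that $\E G(x)\le\E G(y)$ for every $\preceq$-nondecreasing $G$.

\begin{lemma}
\label{lem:moves}
If $x\preceq y$, then $x$ is obtained from $y$ by finitely many moves, each of which either lowers a letter or exchanges two letters standing in decreasing order. Each such move goes down in $\preceq$.
\end{lemma}
\begin{proof}
The last assertion is immediate. If $x\preceq y$ then $x_1\le y_1$. Suppose $x_1<y_1$, and let $j$ be the first index with $x_1\le y_j<y_1$, or $j=n+1$ if there is none. For $1\le m<j$ and $x_1\le d<y_1$,
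\[
N_y(m,d)=N_y(m,x_1-)\le N_x(m,x_1-)\le N_x(m,d)-1 .
\]
Exchange $y_1$ and $y_j$ if $j\le n$, and otherwise lower $y_1$ to $x_1$. This raises $N_y$ by at most one, and only at such pairs $(m,d)$, so the new word is still above $x$. After finitely many moves the first letters agree. Delete them and use induction on $n$.
\end{proof}

The next lemma describes a buffer. Fix integers $p_1\le\dots\le p_m\le n$ with $p_j\ge j$, and ranks $r_j\in\{1,\dots,p_j-j+1\}$. For $x\in\R^n$ define $z=S_r(x)\in\R^m$ as follows: $z_j$ is the $r_j$-th smallest of the letters that remain when $z_1,\dots,z_{j-1}$ are removed from $x_1,\dots,x_{p_j}$.

\begin{lemma}
\label{lem:buffer}
If $x\preceq y$ and $r_j\le r'_j$ for all $j$, then $S_r(x)\preceq S_{r'}(y)$.
\end{lemma}
\begin{proof}
For $z=S_r(x)$,
\[
N_z(j,d)=N_z(j-1,d)+\one\{N_x(p_j,d)-N_z(j-1,d)\ge r_j\}.
\]
The right side is nondecreasing in the integers $N_z(j-1,d)$ and $N_x(p_j,d)$, and nonincreasing in $r_j$. Use induction on $j$.
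\end{proof}

The last lemma describes overtaking among parallel servers. Let $v^{ij}$ denote the vector $v$ with coordinates $i$ and $j$ exchanged. A random vector $e$ with distinct coordinates and finitely many values is \emph{well arranged} if
\[
\PP(e=v)\ge\PP(e=v^{ij})\qquad\text{whenever }i<j\text{ and }v_i<v_j .
\]
This property passes to subvectors, and to their conditional laws given other coordinates. Let $x[e]$ be the word obtained by listing the letters $x_i$ in increasing order of $e_i$. The pairing argument below is the usual one for functions decreasing in transposition \cite{HPS}.

\begin{lemma}
\label{lem:shuffle}
If $x\pst y$, and $e$ is well arranged and independent of $(x,y)$, then $x[e]\pst y[e]$.
\end{lemma}
\begin{proof}
Let $G$ be nondecreasing. It suffices to show that $z\mapsto\E G(z[e])$ is nondecreasing, and we check this on the moves of Lemma \ref{lem:moves}. Lowering a letter of $z$ lowers a letter of $z[e]$. If $i<j$ and $z_i<z_j$, then $\E G(z^{ij}[e])-\E G(z[e])$ equals
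\[
\sum_{v:\,v_i<v_j}\bigl(\PP(e=v)-\PP(e=v^{ij})\bigr)\bigl(G(z^{ij}[v])-G(z[v])\bigr),
\]
and both factors in each term are nonnegative.
\end{proof}

\section{The network with soft deadlines}
\label{sec:model}
The stations are numbered $1,\dots,K$. Each station $k<K$ sends all its customers to one station with a larger number. Customers leave after station $K$, the \emph{root}. Station $k$ has an infinite buffer, $s_k$ identical servers, and a service law $F_k$ on $(0,\infty)$ with finite mean $m_k$. All service times are independent of each other and of the input.

The input is a marked point process of intensity $\lambda\in(0,\infty)$, stationary and ergodic under $\PP$. Simultaneous arrivals are allowed. Customer $n\in\Z$ arrives at time $T_n$. His marks include an entry station and a patience $P_n\in\R$, and his deadline is $D_n=T_n+P_n$. We write $\E^0$ for the Palm expectation, that is, the average over customers. With $\lambda_k$ the rate of the customers whose route contains $k$, we assume throughout that
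\[
\E^0|P|<\infty,\qquad 0<\lambda_km_k<s_k\quad(1\le k\le K).
\]
If customer $n$ begins service at the root at time $B_n$, his delay, residual patience and lateness are
\[
W_n=B_n-T_n,\qquad R_n=P_n-W_n,\qquad L_n=R_n^- .
\]
The queue of \cite{Moy} is the case $K=s_1=1$.

\paragraph{Slots and schedules.}
Consider first the stationary FIFO network. It is built station by station with Loynes' scheme, as the limit of systems started empty in the remote past. Under the stability condition this gives the minimal stationary solution of the Kiefer--Wolfowitz recursion, which is finite \cite[Chapter 2]{BB}. Let $a^k_j$, $j\in\Z$, be the successive arrival times at station $k$, with $a^k_0\le0<a^k_1$. Simultaneous arrivals are listed in a fixed order of their origins, and then in the order in which they entered the network or began their previous service. The $j$-th service at $k$ occupies the \emph{slot} $[b^k_j,e^k_j)$, where
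\begin{equation}
\label{eq:slots}
b^k_j=\max\bigl(a^k_j,\ \text{the $s_k$-th largest of }e^k_i,\ i<j\bigr),\qquad e^k_j=b^k_j+\sigma^k_j .
\end{equation}
The time $b^k_j$ is a function of $(a^k_i)_{i\le j}$ and $(\sigma^k_i)_{i<j}$. The order of arrival at $k$ depends only on the input and the upstream service times. Hence the $\sigma^k_j$ are independent, have laws $F_k$, and are independent of the input. Each slot also carries an independent uniform variable $U^k_j$.

The \emph{skeleton} consists of the times $a^k_j$, with their origins, and the times $b^k_j$. It determines the number $q^k_j=\#\{i\ge j:a^k_i\le b^k_j\}$ of candidates for each slot.

All our disciplines are non-preemptive and non-idling, and do not see service times in advance. As in the usual interchange argument \cite[Chapter 4]{BB}, we attach the service times to the slots. All disciplines then use the slots (\ref{eq:slots}), and have the same number of customers in each buffer. A \emph{schedule} gives each slot to one of the $q^k_j$ customers waiting for it.

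For a given schedule, let $X$ be the vector, in nondecreasing order, of the residual patiences at time $0$ of the customers with $T_n\le0<B_n$. Its dimension $Q$ is finite and does not depend on the schedule.

\paragraph{Disciplines.}
Waiting customers are ranked by increasing deadline, with ties broken by their numbers. A \emph{discipline} is a time-homogeneous measurable rule which, at each decision and in view of the history of the network, gives a law on the ranks $\{1,\dots,q^k_j\}$. The rank served is the $U^k_j$-quantile of this law. We write $\Phi\ll\Psi$ if, in every situation, the law given by $\Phi$ is stochastically smaller than that given by $\Psi$. For deterministic rules this is the relation of \cite{Moy}. In particular $\EDF\ll\Phi\ll\LDF$ for every $\Phi$.

A discipline is \emph{local} if it uses only the station, the past of the skeleton, and the customers waiting in that buffer, with their marks and arrival times. We single out two classes of local disciplines.
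\begin{itemize}
\item In a \emph{rank discipline}, the law of the rank depends only on the station, the queue length and the past of the skeleton. Examples are EDF, LDF and random order of service.
\item A \emph{priority discipline} uses one total order on the customers, determined by their numbers, entry times and marks. Every station serves the first waiting customer in this list. For two such disciplines, $\Phi\ll\Psi$ is required on every finite set of waiting customers. Thus, whenever the two lists disagree on a pair, $\Phi$ puts first the customer of smaller rank.
\end{itemize}

A \emph{stationary regime} of $\Phi$ is a schedule that follows $\Phi$, is compatible with time shifts, and is causal in the following weak sense. Its choices up to any time $t$ are determined by the input, the $U^k_j$, the skeleton, and the list of the triples $(k,j,e^k_j)$ with $e^k_j\le t$. A superscript $\Phi$ refers to such a regime.

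\begin{lemma}
\label{lem:forget}
A local discipline $\Theta$ has exactly one stationary regime. Almost surely there is $u_0<0$ such that every schedule that follows $\Theta$ after time $u_0$ has $X=X^\Theta$.
\end{lemma}
\begin{proof}
The mean number of busy servers at $k$ is $\lambda_km_k<s_k$. By ergodicity, each buffer is empty at arbitrarily early and arbitrarily late times. Given $t$, choose $u_K<t$ at which the root buffer is empty. If $k$ has successor $k'$, choose $u_k\le u_{k'}$ at which buffer $k$ is empty, and so early that all slots of $k$ begun by $u_k$ end by $u_{k'}$.

Take two schedules that follow $\Theta$ after $u_0=\min_ku_k$. By induction on $k$, they bring the same customers to $k$ after $u_k$, and make the same choices there after $u_k$. Hence they agree from time $t$ on. This gives uniqueness and the last assertion. It also shows that the schedules which use FIFO up to $u$ and $\Theta$ afterwards stabilize as $u\to-\infty$. Their limit is a stationary regime.
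\end{proof}

\section{Comparison of service disciplines}
\label{sec:result}
A law on $\R$ is \emph{log-concave} if it is a point mass or has a log-concave density. Constant, exponential, Erlang and uniform service times are examples.

\begin{theorem}
\label{thm:main}
Suppose that $F_k$ is log-concave for every $k<K$ with $s_k\ge2$. Let $\Phi$ and $\Psi$ be in stationary regimes, and assume one of the following:
\begin{itemize}
\item[(a)] $\Phi\ll\Theta\ll\Psi$ for some rank discipline $\Theta$;
\item[(b)] $\Phi\ll\Psi$, and both are priority disciplines.
\end{itemize}
Then, for every bounded measurable $H$ on $\bigcup_q\R^q$ that is coordinatewise nondecreasing on each $\R^q$,
\begin{equation}
\label{eq:profile}
\E H(X^\Phi)\ge\E H(X^\Psi).
\end{equation}
Moreover $\E^0W^\Phi=\E^0W^\Psi\in[0,\infty]$, and
\begin{equation}
\label{eq:cx}
\E^0\bigl[g(R^\Phi)\bigr]\le\E^0\bigl[g(R^\Psi)\bigr]
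\end{equation}
for every convex $g:\R\to\R$ for which both sides are defined in $[-\infty,\infty]$.
\end{theorem}

Condition (a) holds in particular if $\Phi\ll\Psi$ and just one of the two is a rank discipline. The other may use the whole history of the network.

\begin{proof}
For $u<0$, let $\Phi|_u\Theta$ be the schedule that agrees with the regime of $\Phi$ up to time $u$ and follows $\Theta$ afterwards. We shall prove that
\begin{equation}
\label{eq:switch}
\E H(X^\Phi)\ge\E H\bigl(X^{\Phi|_u\Theta}\bigr),
\end{equation}
where $\Theta=\Psi$ in case (b). In case (a) we shall also prove the opposite inequality with $\Psi$ in place of $\Phi$. Letting $u\to-\infty$ then gives (\ref{eq:profile}), by Lemma \ref{lem:forget}.

\medskip\noindent\emph{Step 1: conditioning on the skeleton.}
Let $\KK$ be the set of stations $k<K$ at which $s_k\ge2$ and $F_k$ is not a point mass. For $k\in\KK$ take a log-concave density $f_k$ that vanishes on $(-\infty,0]$. At the other stations $k<K$, services end in the order in which they begin.

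Fix $n$ and put $e^k=(e^k_j)_{|j|\le n}$. Let $\HH_n$ be the $\sigma$-field generated by the input, all the $U^k_j$, the $\sigma^k_j$ with $k\notin\KK$ or $|j|>n$, and the \emph{unordered} sets of coordinates of the vectors $e^k$, $k\in\KK$.

\begin{lemma}
\label{lem:cond}
The skeleton is $\HH_n$-measurable. Given $\HH_n$, the vectors $e^k$, $k\in\KK$, are independent and well arranged.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:cond}]
Consider $k\in\KK$ and drop it from the notation. Fix the arrival times $a_j$ and the $\sigma_j$ with $|j|>n$. This fixes the family $V$ of the $s$ largest $e_i$, $i<-n$. For a vector $e=(e_j)_{|j|\le n}$, formula (\ref{eq:slots}) says that $b_j(e)$ is the maximum of $a_j$ and the $(j+n+1)$-th smallest member of $V,e_{-n},\dots,e_{j-1}$. The map $(\sigma_j)_{|j|\le n}\mapsto e$ translates each coordinate by a function of the earlier ones. So $e$ has density $\prod_jf(e_j-b_j(e))$.

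Define $\beta_j(e)$ in the same way from $V,e_{-n},\dots,e_n$. It is symmetric in $e$, and both $b_j$ and $\beta_j$ are nondecreasing in $j$. Suppose that $e_j>b_j(e)$ for all $j$, or that $e_j>\beta_j(e)$ for all $j$. Then the entries $e_i$, $i\ge j$, exceed the order statistic in question, so adding or removing them does not change it. In either case $b(e)=\beta(e)$. The density of $e$ is therefore
\begin{equation}
\label{eq:density}
\prod_{|j|\le n}f\bigl(e_j-\beta_j(e)\bigr).
\end{equation}
The times $b_j$, $j>n$, and the set of departure times also depend on $e$ only through its unordered set of coordinates.

Apply this to the stations in increasing order. The skeleton is $\HH_n$-measurable, and the joint density of the $e^k$ is the product of the factors (\ref{eq:density}), in which all the $\beta^k_j=b^k_j$ are functions of the data generating $\HH_n$. Given $\HH_n$, the $e^k$ are thus independent, and an arrangement $v$ of the coordinates of $e^k$ has probability proportional to $\prod_jf_k(v_j-b^k_j)$. If $i<j$ and $v_i<v_j$, then $b^k_i\le b^k_j$, and log-concavity gives
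\[
f_k(v_i-b^k_i)f_k(v_j-b^k_j)\ge f_k(v_j-b^k_i)f_k(v_i-b^k_j).\qedhere
\]
\end{proof}

Let $\Omega_n$ be the event that no slot with $|j|>n$ has $b^k_j\le0$ and $e^k_j>u$. It belongs to $\HH_n$, and $\PP(\Omega_n)\to1$. It is enough to prove (\ref{eq:switch}) conditionally on $\HH_n$, on $\Omega_n$. In Steps 2 and 3 the only randomness left is the finite choice of the arrangements $e^k$.

\medskip\noindent\emph{Step 2: case (a).}
The ranks $r^k_j$ that $\Theta$ would use are now fixed. List the decisions taken in $(u,0]$ chronologically as $\delta_1,\dots,\delta_m$, ordering simultaneous ones by station and slot number. Let schedule $l$ agree with the regime of $\Phi$ up to $u$ and at $\delta_1,\dots,\delta_l$, and use the ranks $r^k_j$ afterwards. Up to time $0$, schedule $m$ is $\Phi$ and schedule $0$ is $\Phi|_u\Theta$. It suffices to compare schedules $l$ and $l-1$.

Let $\delta_l$ be taken at station $k$ and time $t$. Condition also on which slots end by $t$ and when they end. By causality, this fixes the state just before $\delta_l$, which is common to both schedules. It also fixes the rank chosen by $\Phi$ at $\delta_l$, which is at most the rank chosen by $\Theta$. Condition finally on the arrangements at all stations off the path from $k$ to the root. These stations behave identically in the two schedules, and their output is now fixed. The remaining arrangements are still independent. At each station of $\KK$ on the path, the end times of the slots with $b\le0$ and $e>t$ form a well arranged vector.

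At each station on the path, consider three words of deadlines. The \emph{input word} lists the customers waiting just before $\delta_l$, followed by those arriving in $(t,0]$. The \emph{service word} lists those selected from $\delta_l$ on, up to time $0$. Except at the root, the \emph{output word} lists those departing in $(t,0]$. Their lengths are fixed. We claim that each word of schedule $l$ is $\pst$ the corresponding word of schedule $l-1$.

At station $k$ the input words are equal. Suppose that the claim holds for the input words of some station on the path. Lemma \ref{lem:buffer} gives it for the service words, because the numbers $p_j$ and all the ranks are fixed. If the station is not the root, put in front of both service words the deadlines of the customers already in service, in the order of their slots. The resulting words depend only on upstream arrangements, so they are independent of the arrangement at this station. The output words are obtained by listing their letters in order of completion and keeping a prefix of fixed length. The claim for the output words follows from Lemma \ref{lem:shuffle} if the station is in $\KK$, and is immediate otherwise. The input words of the next station are obtained by inserting fixed letters at fixed places. This proves the claim by induction.

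Let $w$ be the service word of the root. The vector $X$ is what remains when the letters of $w$ are removed from a fixed finite family of deadlines. If $w\preceq w'$, then for every $d$ the vector $X(w)$ has no more coordinates in $(-\infty,d]$ than $X(w')$. So $X(w)\ge X(w')$ coordinatewise. Hence $-H(X(w))$ is nondecreasing on the finite set of attainable words. It extends to a nondecreasing function of all words: take its maximum over the attainable words below the given word, or its overall minimum if there is none. Thus $\E H(X)$ is at least as large under schedule $l$ as under schedule $l-1$, which proves (\ref{eq:switch}).

The rank chosen by $\Psi$ is at least that chosen by $\Theta$. The same argument therefore gives the opposite inequality for $\Psi$.

\medskip\noindent\emph{Step 3: case (b).}
Condition also on which slots end by $u$ and when they end. This fixes the state at time $u$. Only finitely many customers are present at $u$ or enter in $(u,0]$. On these customers, the list of $\Psi$ can be turned into that of $\Phi$ by exchanges of adjacent customers, each exchange involving a pair on which $\Phi$ and $\Psi$ disagree. So it suffices to compare two lists, run from the same state at $u$, which differ only as follows: a customer $C$ comes just before $C'$ in the first list and just after him in the second, and their deadlines satisfy $D\le D'$.

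Call these two customers \emph{marked}. Since they are adjacent in both lists, a decision depends on their identities only if both are waiting and one of them is selected. Call such a decision a \emph{duel}. For given arrangements, the two lists give the same slots to each unmarked customer, and the same set of slots to the marked pair.

Suppose that, at a station of $\KK$, the pair holds two slots with $b\le0$ and $e>u$. Exchange the end times of these slots. If the new arrangement has positive probability, the exchange changes neither the slots of any unmarked customer nor the set of slots of the pair, at any station. These exchanges therefore partition the outcomes into classes, each of which is a product, over the stations, of sets of one or two arrangements. Condition on a class. The times and places of the duels are then fixed. Say that there is an \emph{overtaking} at a station if the pair holds two such slots there and the later slot ends first. By Lemma \ref{lem:cond}, overtakings at the stations $k<K$ are independent events, of probabilities $\varepsilon_k\le1/2$.

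If there is no duel in $(u,0]$, the two schedules coincide. If both marked customers, or neither, have begun service at the root by time $0$, the two vectors $X$ coincide. Otherwise, consider the last duel in $(u,0]$. It is won by $C$ under the first list and by $C'$ under the second. After it, the order of the pair changes only by overtaking. The winner is therefore the one who has begun service at the root with probability
\[
p=\tfrac12\Bigl(1+\prod_k(1-2\varepsilon_k)\Bigr)\ge\tfrac12 ,
\]
the probability of an even number of overtakings. Here $k$ runs over the path from the station of the duel to the root, the root excluded. Thus $X$ consists of fixed unmarked deadlines and one marked deadline. The latter is $D'$ rather than $D$ with probability $p$ under the first list, and with probability $1-p$ under the second. As $D'\ge D$, this proves (\ref{eq:switch}) in case (b).

\medskip\noindent\emph{Step 4: the convex order.}
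In any stationary regime, Campbell's formula gives $\E Q=\lambda\E^0W$. So the mean delay does not depend on the discipline. For $c\in\R$ it also gives
\[
\E\,\#\{i:X_i>c\}=\lambda\,\E^0\!\int_0^W\one\{P-t>c\}\,dt
=\lambda\,\E^0\bigl[(P-c)^+-(R-c)^+\bigr].
\]
All terms are finite, because $R\le P$ and $P$ is integrable. Apply (\ref{eq:profile}) to truncations of the count on the left. We obtain
\begin{equation}
\label{eq:hinge}
\E^0(R^\Phi-c)^+\le\E^0(R^\Psi-c)^+\qquad(c\in\R).
\end{equation}
If the common mean of $R^\Phi$ and $R^\Psi$ is finite, this is the usual criterion for (\ref{eq:cx}).

Suppose that the common mean is $-\infty$. If $g$ is not nondecreasing, it lies above an affine function of negative slope, and both sides of (\ref{eq:cx}) are $+\infty$. If $g$ is nondecreasing, $\max(g,-m)$ is a constant plus a nonnegative mixture of the functions $(x-c)^+$. It therefore satisfies (\ref{eq:cx}), by (\ref{eq:hinge}). Unless the right side of (\ref{eq:cx}) is $+\infty$, we conclude by monotone convergence as $m\to\infty$.
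\end{proof}

By (\ref{eq:profile}), the number of customers who are overdue at a given time and have not begun service at the root is stochastically smaller under $\Phi$ than under $\Psi$. So is the largest amount by which one of them is overdue. Taking $\Theta=\EDF$ or $\Theta=\LDF$ recovers the known extremality of these disciplines. The theorem also orders families of intermediate ones.

\begin{cor}
\label{cor:families}
Let the service laws be as in Theorem \ref{thm:main}. In the sense of (\ref{eq:cx}), and in particular for the mean lateness, the following hold.
\begin{itemize}
\item[(i)] If each station draws $d$ waiting customers uniformly with replacement and serves the most urgent of them, then $R$ is nonincreasing in $d$.
\item[(ii)] If each station serves the smallest index $T_n+wP_n$, with ties broken by $n$, then $R$ is nonincreasing in $w$ on $(-\infty,1]$ and nondecreasing on $[1,\infty)$.
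\end{itemize}
\end{cor}
\begin{proof}
The rules in (i) are rank disciplines. Among $q$ customers they select a rank at most $r$ with probability $1-(1-r/q)^d$, which is nondecreasing in $d$. In (ii), the order of a given pair changes at most once as $w$ runs through $\R$. Let $w$ lie between $w'$ and $1$. A pair on which $w$ and $w'$ disagree is then ordered by $w$ as it is by $1$, that is, by rank. So condition (b) holds.
\end{proof}

\section{Necessity of the assumptions}
\label{sec:converse}
We begin with the assumption on the service laws.

\begin{theorem}
\label{thm:lc}
Let $s\ge2$, and let $F$ be a law on $(0,\infty)$ with finite mean. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ is log-concave.
\item[(ii)] In every network of Section \ref{sec:model} in which one station has $s$ servers and law $F$, and all other service times are constant, (\ref{eq:cx}) holds for $\Phi=\EDF$ and every local $\Psi$.
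\end{itemize}
If $F$ is not log-concave, (ii) fails in a line of four stations with external arrivals at three of them. It fails for $g(x)=x^+$, and also for the mean lateness whenever the mean delay is finite.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii). For the converse put
\[
\Delta_h(I,J)=F(I)F(J-h)-F(I-h)F(J).
\]
We need the following version of the classical link between log-concavity and total positivity.

\begin{lemma}
\label{lem:tp}
If $\Delta_h((t_0,t_1],(t_1,t_2])\ge0$ for all $h>0$ and $t_0<t_1<t_2$, then $F$ is log-concave.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:tp}]
$\Delta_h(I,J)$ is the determinant of $v(I)$ and $v(J)$, where $v(I)=(F(I),F(I-h))$ lies in the nonnegative quadrant. Let $I,O,J$ be consecutive half-open intervals. If $v(O)=0$, then $\Delta_h(I,J)=\Delta_h(I\cup O,J)\ge0$. If $v(O)\ne0$, comparing the directions of $v(I)$ and $v(J)$ with that of $v(O)$ gives the same inequality. By bilinearity, $\Delta_h(I\cup O,O\cup J)\ge0$ as well.

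Fix $\varepsilon>0$ and let $G(x)=F((x,x+\varepsilon])$. For $a<c<b$, apply the above to $(c,c+\varepsilon]$ and $(b,b+\varepsilon]$, with $h=c-a$. This gives
\[
G(a)G(b)\le G(c)G(a+b-c).
\]
So $\{G>0\}$ is an interval, on which $\log G$ is midpoint concave. Being measurable, $\log G$ is concave in its interior. The laws with densities $G/\varepsilon$ are thus log-concave, and they converge weakly to $F$ as $\varepsilon\to0$. A weak limit of log-concave laws is log-concave \cite{Bor}.
\end{proof}

Suppose that $F$ is not log-concave. By Lemma \ref{lem:tp}, after increasing $t_0$ slightly, there are $h>0$, $I=[t_0,t_1]$ and $J=(t_1,t_2]$ such that $\eta=-\Delta_h(I,J)>0$. We build a network in which the order of two customers matters only if they leave the random station one in $I$ and the other in $J$.

Take $M>10\max(h,|t_0|,|t_2|)$. A \emph{red} customer has deadline $3M$ and a \emph{blue} one has deadline $7M/2$. The line $1\to2\to3\to4$ receives the following cycle of eleven customers.
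\begin{center}
\begin{tabular}{cccl}
station&servers&service&external arrivals\\ \hline
1&1&$h$&one red and one blue at $-h$\\
2&$s$&$F$&none\\
3&2&$M$&one blue at $M/2$, two red at $M+t_0$\\
4&3&$3M$&one blue at $t_1-2M$, two blue at $t_2-M$,\\
&&&three blue at $0$
\end{tabular}
\end{center}
The cycle, with its deadlines, is repeated with a long period $\Lambda$ and a uniform phase. Let $\Psi$ use LDF at station 1 and EDF elsewhere.

Suppose that the network is empty when the cycle begins. The pair entering station 1 leaves it at times $0$ and $h$. It leaves station 2 at times $\tau_1=\sigma$ and $\tau_2=h+\sigma'$, where $\sigma,\sigma'$ are independent with law $F$. Its red member leaves station 2 at $\tau=\tau_1$ under EDF, and at $\tau=\tau_2$ under $\Psi$. Put $x=\min(\tau_1,\tau_2)$ and $y=\max(\tau_1,\tau_2)$. Call the cycle \emph{good} if it begins with an empty network and $y<M/4$. We now follow a good cycle.

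The pair occupies the two servers of station 3 until $M+x$ and $M+y$. If $x\ge t_0$, the two red customers who enter at station 3 take these servers, and reach station 4 at $2M+x$ and $2M+y$. If $x<t_0$, the blue customer takes the first server, and one of these two red customers reaches station 4 after $3M$. In both cases neither of them reaches it before $2M$. Let $\nu$ be the number of them who reach it by $2M+t_2$. Then $\nu$ is the same under both disciplines, and
\[
\nu=2\iff t_0\le x\text{ and }y\le t_2 .
\]

At station 4, the first three slots go to the first three blue customers. The next slot begins at $M+t_1$, and the next two at $2M+t_2$. All later slots begin after both deadlines. If $N$ is the number of red customers in the first six slots, then
\[
\sum_{\text{cycle}}R_n^+=\text{constant}-\frac M2N .
\]
The slot at $M+t_1$ goes to a red customer exactly when $\tau\le t_1$. In that case $N=1+\nu$, and otherwise $N=\min(1+\nu,2)$. Hence
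\[
N^\Psi-N^{\EDF}=\one\{\tau_2\in I,\ \tau_1\in J\}-\one\{\tau_1\in I,\ \tau_2\in J\}.
\]
The right side has expectation $\eta$. In every cycle, good or not, $R_n^+\le P_n\le6M$. If $\gamma$ is the probability that a cycle is not good, it follows that
\begin{equation}
\label{eq:gap}
11\Bigl(\E^0(R^{\EDF})^+-\E^0(R^\Psi)^+\Bigr)\ge M\Bigl(\frac\eta2-67\gamma\Bigr).
\end{equation}

It remains to make $\gamma$ small. The arrivals of a cycle lie in an interval of length at most $3M$. If a cycle finds the network nonempty, then at each of the preceding $\Lambda-3M$ time units some server was busy. The mean total service time $\kappa$ of a cycle does not depend on $\Lambda$, and the mean number of busy servers is $\kappa/\Lambda$. Therefore
\[
\gamma\le\PP\bigl(\max(\sigma,h+\sigma')\ge M/4\bigr)+\frac{\kappa}{\Lambda-3M}.
\]
Choose $M$ large, and then $\Lambda$ large. The network is stable and (\ref{eq:gap}) is positive. Finally $L=R^+-R$, and $\E^0R$ does not depend on the discipline. So $\E^0L^{\EDF}>\E^0L^\Psi$ if the mean delay is finite.
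\end{proof}

We turn to the assumption on the disciplines. The relation $\Phi\ll\Psi$ alone is not sufficient, even in the setting of \cite{Moy}. Take one server with service time $5$. Customers arrive at times $0,1,2,3,4$ with deadlines $1,18,20,21,19$, and this pattern is repeated with period $30$ and a uniform phase. When four customers wait, $\Phi$ serves rank 1 and $\Psi$ rank 2. When three wait, $\Phi$ serves rank 2 and $\Psi$ rank 3. Otherwise both use FIFO. Then $\Phi\ll\Psi$, and the deadlines served are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
start of service&0&5&10&15&20\\ \hline
$\Phi$&1&18&20&21&19\\
$\Psi$&1&19&21&18&20
\end{tabular}
\end{center}
Thus $\E^0L^\Phi=1/5$, whereas $\E^0L^\Psi=0$. The next result shows that such failures are the rule outside the rank disciplines.

\begin{theorem}
\label{thm:rank}
Let $\Theta$ serve at every station the customer of rank $r(x)$, where $r$ is a deterministic measurable function of the ordered vector $x$ of residual patiences in the buffer. Suppose that, for some $q$, $r$ is not constant on $\{x_1<\dots<x_q\}$. Then there are local disciplines $\Phi\ll\Psi$, one of which is $\Theta$, for which (\ref{eq:cx}) fails in a network of at most two single-server stations with constant service times.
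\end{theorem}
\begin{proof}
The set $\{x_1<\dots<x_q\}$ is open and convex. Follow a segment between two points with different values of $r$ by small steps parallel to the axes. We find $x$ and $x'$ with $r(x)\ne r(x')$ which differ only in that $x'_i=x_i+\varepsilon$, where $\varepsilon>0$ is less than half of every gap of $x$. The selected values $z=x_{r(x)}$ and $z'=x'_{r(x')}$ satisfy $|z'-z|>\varepsilon$.

Take $M>2\max_j\max(|x_j|,|x'_j|)$ and $g(t)=(t+M/2)^+$. Let $\Phi$ and $\Psi$ select ranks 1 and 2, respectively, on the vector $(M+x_i,M+x'_i)$, and agree with $\Theta$ on all other vectors. One of them is $\Theta$, and $\Phi\ll\Psi$.

All service times equal $M$. Two customers with deadlines $M+x_i$ and $M+x'_i$ enter station 1 at time $0$. At time $M$, $q-1$ customers with deadlines $M+x_j$, $j\ne i$, enter the root. Repeat this with a uniform phase and a period long enough for the network to empty. The exceptional vector occurs only at time $0$, and services that begin at or after $2M$ contribute nothing to $\sum g(R_n)$.

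If $z'>z+\varepsilon$, use a single station. At time $M$ its buffer holds $x'$ under $\Phi$ and $x$ under $\Psi$. The sum of $g(R_n)$ over a cycle is larger under $\Phi$ by $z'-z-\varepsilon>0$. If $z'<z-\varepsilon$, use two stations in tandem. At time $M$ the root buffer holds $x$ under $\Phi$ and $x'$ under $\Psi$. The sum is larger under $\Phi$ by $z-z'>0$.
\end{proof}

\section{Comments}
\label{sec:comments}
The relation $\ll$, and the question whether it implies (\ref{eq:cx}), come from \cite{Moy}. The proof of Lemma 1 there examines the first decision at which the two disciplines differ. After that decision the buffers have different contents, and $\ll$ no longer relates the two choices. The example before Theorem \ref{thm:rank} uses this. Corollary 1 of \cite{Moy}, on EDF and LDF, is unaffected.

The closest work on networks is \cite{LTb}. The in-tree setting, the likelihood ratio condition and the use of a partial order on permutations all appear there, and we make no claim to the extremality of EDF and LDF. That paper also treats Schur-convex costs over a finite horizon, preemptive exponential stations, and due dates that are only stochastically comparable, none of which is considered here. To our knowledge, the network comparison of two non-extreme disciplines, as in Corollary \ref{cor:families}, and Theorems \ref{thm:lc} and \ref{thm:rank} are new.

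Theorem \ref{thm:lc} shows in particular that an increasing hazard rate is not enough. For instance, a hazard rate equal to $1$ on $(0,1)$ and to $2$ afterwards gives a law that is not log-concave. Righter and Shanthikumar \cite{RS} found an example of the same gap between the two conditions in a different problem, that of maximizing departures in networks of single-server queues. Theorem \ref{thm:lc} applies to every law of finite mean outside the log-concave class. Its proof uses arrivals at intermediate stations, and we do not determine the exact condition for lines fed only at their first station.

Finally, for rank disciplines at a single station whose laws depend only on the queue length, $\Phi\ll\Psi$ is equivalent to the validity of (\ref{eq:cx}) in all queues of Section \ref{sec:model} with $K=1$. Indeed, send widely spaced batches of $q$ customers to one server with service time $1$. Give patience $1/3$ to $r$ of them and $2/3$ to the others. Only the first customer served has $R>0$, so the mean of $\sum R_n^+$ over a batch is $2/3$ minus one third of the probability of selecting a rank at most $r$ among $q$. Thus (\ref{eq:cx}) forces this probability to be at least as large under $\Phi$ as under $\Psi$.

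\end{document}
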